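# THE NUMBER OF HJB EQUATIONS NEEDED TO SOLVE A DISCRETE HJB COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a sharp lower bound for penalty and policy iteration methods applied to a Hamilton-Jacobi-Bellman (HJB) complementarity problem in $\mathbb R^N$. The coefficient matrices are M-matrices with row sums at least $1$ and diagonal entries at most $\kappa$, and the residual at the obstacle is at most $1$. A method may access the HJB operator only through an exact solver for HJB equations with concave diagonal terms, and only the calls to this solver are counted. For $\kappa\ge729$ and $0<\varepsilon\le1/4$, the worst-case number of calls that the best deterministic method needs to reach maximum-norm error $\varepsilon$ has exact order
$$\min\left\{N,\ \frac{\log\kappa}{\log\log\kappa}\left(1+\frac{\log(1/\varepsilon)}{\log\log\kappa}\right)\right\}.$$
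The lower bound also holds for randomized methods when $N$ is sufficiently large. A linear penalty iteration with node-dependent parameters attains the second term.

**Key words:** *HJB equation; complementarity problem; penalty method; oracle complexity; lower bound*

**Mathematics Subject Classification:** *65K15, 90C33, 68Q17*

---

## 1 Introduction

When a controller steers a diffusion and an opponent may stop it, the value function $V$ satisfies an HJB complementarity problem
$$\max\Big\{\min_{u\in U}[\mathcal L(u)V-\phi],\ V-V^*\Big\}=0. \tag{1.1}$$
Here $\mathcal L(u)$ is a linear differential operator and $V^*$ is the obstacle. The pricing of American options under uncertain volatility has this form after a change of sign. A monotone discretization of (1.1) leads to the following problem.

**Problem 1.1.** Find $x^*\in\mathbb R^N$ such that
$$\max\{H(x^*),\,x^*-g\}=0,\qquad H(x):=\min_{q\in\mathcal Q}\big(A(q)x-b(q)\big), \tag{1.2}$$
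where $g\in\mathbb R^N$, $\mathcal Q=\mathcal Q_1\times\dots\times\mathcal Q_N$, and the $i$th rows of $A(q)$ and $b(q)$ depend only on $q_i$.

Inequalities, minima and maxima of vectors are componentwise. We write $\mathbb I=\{1,\dots,N\}$, $e=(1,\dots,1)^\top$ and $[t]_+=\max\{t,0\}$. The norm $\|\cdot\|$ is the maximum norm, and $\asymp$ means equality up to absolute positive constant factors.

Zhang, Yang and Wang [13] approximate Problem 1.1 by the power penalty equation
$$H(x_\lambda)+\lambda[x_\lambda-g]_+^{1/k}=0 \tag{1.3}$$
and prove that $\|x_\lambda-x^*\|=O(\lambda^{-k})$. Witte and Reisinger [11] had treated $k=1$. Since $k$ is arbitrary, the order in $\lambda$ has no ceiling. However, (1.3) must itself be solved iteratively. We therefore ask how fast the error can fall per step, for any choice of penalty, smoothing and iteration.

We allow a method a very strong step. It may add a concave nondecreasing diagonal term to $H$, fix any of the unknowns, and obtain the exact solution of the resulting HJB equation together with the optimal rows of $A$ and $b$. We call this an *HJB solve*. All other computation is free. The model contains the Newton-type algorithm of [13] and the nested policy iteration of Bokanowski, Maroso and Zidani [3].

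Several upper bounds are known. Tamir's algorithm for Z-functions [10] ends after $O(N)$ such solves. Under the assumptions below, fixed point iteration needs $O(\kappa\log(1/\varepsilon))$ evaluations of $H$, and by [4] a number of evaluations polynomial in $N$ and $\log(\kappa/\varepsilon)$ also suffices.

The negative results known to us concern individual algorithms. Policy iteration can need order $N$ steps for a linear obstacle problem [8] and exponentially many for an HJB equation [5, 14]. Newton's method with Armijo's rule can fail for Markov games [1].

Our main result is a lower bound for all methods in the model. Let $\mathcal C(N,\kappa,\varepsilon)$ be the number of HJB solves that the best deterministic method needs to guarantee error $\varepsilon$ under Assumptions (A)–(C) below. For $\kappa\ge729$ and $0<\varepsilon\le1/4$ we prove
$$\mathcal C(N,\kappa,\varepsilon)\asymp\min\{N,\Lambda(\kappa,\varepsilon)\},\qquad 
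\Lambda(\kappa,\varepsilon):=\frac{\log\kappa}{\log\log\kappa}\left(1+\frac{\log(1/\varepsilon)}{\log\log\kappa}\right). \tag{1.4}$$
Thus, in high dimension, the costs of conditioning and of accuracy multiply. The lower bound is Theorem 3.5, which also covers randomized methods when $N$ is large enough. The upper bound is Theorem 4.2.

We also show that $\mathcal C(N,\kappa,\varepsilon)$ equals $N$ when $\varepsilon<1/2$ and $\kappa$ is large enough in terms of $N$ and $\varepsilon$ (Theorem 3.6). Error $1/2$, in contrast, requires no solve at all. Section 5 applies the lower bound to (1.3).

Let $\mathcal M_\kappa$ be the set of $N\times N$ matrices with
$$a_{ij}\le0\ \ (i\ne j),\qquad \sum_j a_{ij}\ge1,\qquad a_{ii}\le\kappa .$$
We denote by $\mathcal P(N,\kappa)$ the class of problems that satisfy the following assumptions.

**(A)** $A(q)\in\mathcal M_\kappa$ for every $q\in\mathcal Q$.

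**(B)** $\mathcal Q$ is compact, and $A$ and $b$ are continuous.

**(C)** $H(g)\le e$.

**Remark 1.2.** For the strictly diagonally dominant M-matrices of [13] and a compact control set, (A) and (C) are normalizations. Multiplying $A$ and $b$ by a constant gives (A), where $\kappa$ is the ratio of the largest diagonal entry to the smallest row sum. Rescaling $x$, $b$ and $g$ then gives (C), which says that the residual of (1.2) at $x=g$ is at most $1$.

## 2 HJB Solver Approach

Call $\Phi:\mathbb R^2\to\mathbb R$ *admissible* if it is nondecreasing in each variable and
$$\Phi(\xi+c,\zeta+c)=\Phi(\xi,\zeta)+c\qquad\text{for all }\xi,\zeta,c.$$
A *query* is a list $\Phi_1,\dots,\Phi_N$ of concave admissible functions. An HJB solve answers a query as follows.

**Problem 2.1.** Find $y\in\mathbb R^N$ such that
$$\Phi_i\big(y_i,H_i(y)\big)=0,\qquad i\in\mathbb I, \tag{2.1}$$
and return $y$, $A(Q)$ and $b(Q)$, where $Q$ is a control with $A(Q)y-b(Q)=H(y)$.

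A concave admissible function is an infimum of functions $\alpha\zeta+(1-\alpha)\xi-c$ with $0\le\alpha\le1$. Hence (2.1) is again an HJB equation. If several controls are optimal, the solver chooses one by a rule that we regard as part of the problem.

A *method* knows $N$, $\kappa$, $\varepsilon$ and $g$. It chooses each query, and finally its output, as an arbitrary function of the previous answers. It has no other access to $A$ and $b$. The number $\mathcal C(N,\kappa,\varepsilon)$ is the least $n$ for which some deterministic method, using at most $n$ solves, outputs $x$ with $\|x-x^*\|\le\varepsilon$ on every problem in $\mathcal P(N,\kappa)$.

Each of the following steps is a single solve.

- The choice $\Phi_i=\xi-z_i$ evaluates $H$ and an optimal policy at $z$. This is all that an iteration, or a line search trial, of [13, Algorithm 4.1] needs.
- The choice $\Phi_i=(\zeta+\lambda_i\xi-c_i)/(1+\lambda_i)$ with $\lambda_i\ge0$ solves the HJB equation with a linearized penalty term.
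- Taking $\Phi_i=\xi-g_i$ on a subset of $\mathbb I$ and $\Phi_i=\zeta$ elsewhere gives an outer step of nested policy iteration.
- The choice $\Phi_i=\min\{\zeta,\xi-z_i\}$ solves an entire HJB obstacle problem with the *lower* obstacle $z$.

Problem 1.1 corresponds to $\Phi_i=\max\{\zeta,\xi-g_i\}$, which is admissible but not concave. The next lemma covers both cases.

**Lemma 2.2.** *Assume (A) and (B). Let $\Phi_1,\dots,\Phi_N$ be admissible, and put $R_i(x)=\Phi_i(x_i,H_i(x))$. For all $x,y$ there is $\tilde A\in\mathcal M_\kappa$ with $R(x)-R(y)=\tilde A(x-y)$. Moreover:*

*(i) $R$ has exactly one zero.*

*(ii) $\|x-y\|\le\|R(x)-R(y)\|$, and $R(x)\le R(y)$ implies $x\le y$.*

*(iii) If $x\ge y$, then $R(x)-R(y)\le\kappa(x-y)$.*

*(iv) If $c\ge0$, then $R(x+ce)\ge R(x)+ce$.*

*Proof.* Let $q$ and $q'$ be optimal at $x$ and $y$. Then $H_i(x)-H_i(y)$ lies between $(A(q)(x-y))_i$ and $(A(q')(x-y))_i$. By admissibility, $R_i(x)-R_i(y)$ lies between $x_i-y_i$ and $H_i(x)-H_i(y)$. So the $i$th row of $\tilde A$ can be taken as a convex combination of the $i$th rows of $I$, $A(q)$ and $A(q')$. This gives $\tilde A\in\mathcal M_\kappa$, and (iii) and (iv) follow.

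The matrix $E=I-\tilde A/\kappa$ is nonnegative, with row sums at most $1-1/\kappa$. Hence $x\mapsto x-R(x)/\kappa$ is a contraction, which proves (i). Finally, $\tilde A^{-1}=\kappa^{-1}\sum_{n\ge0}E^n$ is nonnegative and has norm at most $1$, which proves (ii). □

The lemma applies in particular to $R=H$. Call $x$ *feasible* if $x\le g$ and $H(x)\le0$, and let $\rho(x)=\|\max\{H(x),x-g\}\|$. By (ii),
$$x\le x^*\le x+\rho(x)e\qquad\text{for every feasible }x. \tag{2.2}$$
By (C) and (iv), $g-e$ is feasible, and $\rho(g-e)\le1$. Thus the output $g-e/2$ always has error at most $1/2$.

The following variant of the active set argument of [10] finds the exact solution.

**Proposition 2.3.** *$\mathcal C(N,\kappa,0)\le N$.*

*Proof.* We maintain a set $S$ on which $x^*_i=g_i$, starting with $S=\emptyset$. Solve $y_i=g_i$ for $i\in S$ and $H_i(y)=0$ for $i\notin S$. Lemma 2.2(ii) gives $y\ge x^*$. Then (iii) gives $H_i(y)\le H_i(x^*)\le0$ on $S$, so $H(y)\le0$.

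Let $c=y_j-g_j$ be the largest component of $y-g$. If $c\le0$, then $y=x^*$. Otherwise $j\notin S$ and $y-ce$ is feasible. By (2.2), $x_j^*=g_j$, and we add $j$ to $S$. After $N$ solves, either we have stopped, or $S=\mathbb I$ and $x^*=g$. □

## 3 Complexity Analysis

We use the resisting oracle technique of Nemirovsky and Yudin [7]. The problem is built while the method runs, and the controls added later must leave all earlier answers unchanged. The difficulty here is that the point $y$ in (2.1) itself depends on the operator.

### 3.1 A family of hard problems

Fix integers $T,B\ge1$ and a real number $K\ge9T^2$. Put
$$\tau=\frac1K,\quad\theta=1-\tau,\quad M_s=K^{2(T+1-s)},\quad D_s=3(T+1-s),\quad\delta_m=(8K)^{1-m}.$$
Note that $M_{s+1}=\tau^2M_s$, $M_{T+1}=1$, $D_T=3$ and $D_0+3\le K$.

Divide $\mathbb I$ into *blocks* $I_1,\dots,I_B$. Divide each block $I_m$ into disjoint, possibly empty *layers*
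$$X_1,Y_1,Z_1,\ \dots,\ X_T,Y_T,Z_T$$
and one remaining index $j_m$. We suppress $m$ in the notation for layers and call their subscript the *level*. Let $U_s$ be the set of indices of $I_m$ that lie in no layer of level at most $s$.

For $m<B$, put $Y_{T+1}=\{j_m\}$. In the last block we allow two *variants*, $Y_{T+1}=\{j_B\}$ and $Y_{T+1}=\emptyset$.

We use the scaled unknowns $v_i=-x_i/\delta_m$ for $i\in I_m$. Define functions of $v$ by $\sigma_1=\psi_1=0$ and
$$\begin{aligned}
\sigma_{m+1}&=4K\,(v_{j_m}+\sigma_m),\\
\psi_{m+1}&=4K\min\Big\{\min_{j\in I_m}(v_j+\psi_m),\ \min_{j\in Z_1\cup\dots\cup Z_T}\big(v_j+\sigma_m-\tfrac12\big)\Big\},
\end{aligned} \tag{3.1}$$
where the layers are those of $I_m$ and an empty minimum is $+\infty$. By induction,
$$\sigma_{m+1}-\psi_{m+1}\ge4K(\sigma_m-\psi_m)\ge0. \tag{3.2}$$

For $i\in I_m$, let $P_i(v)$ be the maximum of $0$ and all the following terms:
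$$\begin{array}{lll}
\text{(P1)}&M_1\,(v_i-1-\psi_m),&\\[2pt]
\text{(P2)}&M_1\,(v_i-\theta v_j-1-\tau\psi_m),&j\in I_m,\\[2pt]
\text{(P3)}&M_s\,(v_i-\theta v_j-\tau\sigma_m+\tau D_s),&j\in X_s,\ \text{ if } i\in Z_s\cup U_s,\ 1\le s\le T,\\[2pt]
\text{(P4)}&M_s\,(v_i-\sigma_m+D_{s-1}),&\text{if } i\in Y_s,\ 1\le s\le T+1.
\end{array}$$
The problem is defined by
$$g=0,\qquad H_i(x)=x_i+\delta_m\big(1-P_i(v)\big),\quad i\in I_m. \tag{3.3}$$

**Lemma 3.1.** *If $\kappa\ge K^{2T+1}$, then (3.3) belongs to $\mathcal P(N,\kappa)$ and $\|H(x^*)\|\le\kappa$. At the solution, $v_i=0$ if $i$ lies in some $Y_s$. For all other $i$,*
$$v_i\ge\gamma:=1-\frac{T(3T+1)}K>\frac12 .$$
*In particular, the solutions of the two variants differ by at least $\gamma\delta_B$ at $j_B$.*

*Proof.* Since $4K\delta_{m+1}=\delta_m/2$, induction shows that $\delta_m\sigma_m$ is a linear function of $-x$ whose coefficients are nonnegative and sum to at most $1$. Likewise, $\delta_m\psi_m$ is a minimum of finitely many affine functions of $-x$ with such coefficients. Hence $H_i$ is a minimum of finitely many functions
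$$x_i+M\Big(x_i-\sum_j\pi_jx_j\Big)+\text{const},\qquad 0\le M\le M_1,\quad\pi_j\ge0,\quad\sum_j\pi_j\le1 .$$
As $1+M_1\le\kappa$, this gives (A) and (B). Assumption (C) follows from $P_i\ge0$.

Problem 1.1 now reads $\min\{v_i,\,v_i-1+P_i(v)\}=0$, so its solution satisfies $0\le v_i\le1$. Suppose that $\sigma_m=\psi_m=0$ at the solution, as is true for $m=1$. Then (P1) and (P2) are nonpositive on $I_m$.

If $i\in Y_s$, then $P_i\ge3$, and so $v_i=0$. For any other $i\in I_m$, either $v_i=1$ or some term (P3) is positive. In the latter case
$$v_i>\theta v_j-\tau D_s\ge v_j-\tau(3T+1)\qquad\text{for some } s \text{ and some } j\in X_s .$$
Row $j$ has no term (P4), and its terms (P3) have level less than $s$. Using the inequality at most $T$ times gives $v_i\ge\gamma\ge5/9$. For $m<B$, (3.1) now gives $\sigma_{m+1}=\psi_{m+1}=0$, which completes the induction.

Finally, $H_i(x^*)\ne0$ only if $v_i=0$, and then $|H_i(x^*)|\le P_i\le M_1D_0\le\kappa$. □

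### 3.2 Concealment property

A *round* is a pair $(m,s)$ with $1\le m\le B$ and $1\le s\le T$. Rounds are ordered lexicographically.

The *truncated operator* $H^{m,s}$ is obtained by deleting every term of (P3), of (P4) and of the second inner minimum in (3.1) that comes from a level above $s$ in $I_m$ or from a later block. It satisfies (A) and (B). It depends only on the layers of the rounds up to $(m,s)$, because no $\sigma_n$ with $n>m$ occurs in it.

Each row of $H^{m,s}$ is the minimum of a finite list of affine functions, and these lists grow from round to round. We order the controls of $H$ by the round in which they first appear, and within a round lexicographically by their coefficients. Controls that appear in no truncation come last. The solver returns the first optimal control. By uniqueness in Lemma 2.2, we have the following property.

> **(R)** If $y$ solves (2.1) for $H^{m,s}$ and $H(y)=H^{m,s}(y)$, then the solver gives the same answer for $H$ as for $H^{m,s}$.

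In the rest of this subsection we fix a round $(m,s)$ and a query. We let $y$ solve (2.1) for $H^{m,s}$, and we evaluate all quantities at $y$. Let $p_i\ge0$ be the value of the truncated $P_i$. By (3.3) and admissibility, equation (2.1) on $I_m$ is
$$v_i=f_i(p_i),\qquad f_i(p):=\Phi_i\big(0,\delta_m(1-p)\big)/\delta_m .$$
Each $f_i$ is concave and nonincreasing, and is determined by the query. Put
$$w_i=v_i-\sigma_m+D_s,\qquad F_i=f_i-\sigma_m+D_s,$$
so that $w_i=F_i(p_i)$.

The first lemma treats the current block. If the query holds the unknowns loosely, an index of $Y_s$ overshoots the obstacle so far that (P2) covers the deleted terms. If it holds them stiffly, (P3) covers the deleted terms, whose weights are much smaller.

**Lemma 3.2.** *Suppose that a number $a$ has the following properties.*

*(a) Either $a=F_j(0)$ for some $j\in X_s$, or $a=0$ and $F_j(M_s)\le-2$ for some $j\in Y_s$.*

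*(b) $F_i(0)\ge a$ for all $i\in U_s$.*

*(c) If $a>0$, then $F_i(M_s)\ge-2$ for all $i\in U_s$.*

*Then $H_i(y)=H_i^{m,s}(y)$ for all $i\in I_1\cup\dots\cup I_m$, however the later layers and the variant are chosen.*

*Proof.* Among these rows, only those in $U_s$ have deleted terms. For $i\in U_s$, each deleted term has some level $l>s$ and is at most
$$M_l\,w_i\qquad\text{or}\qquad M_l\,(w_i-\theta w_j)\ \text{ with } j\in U_s. \tag{3.4}$$
We show that these numbers do not exceed $p_i$.

The retained terms in row $i\in U_s$ have the form $M(w_i-h')$ with $M\ge M_s$. The pairs $(M,h')$ are the same for all $i\in U_s$. Let $h$ be the least of the numbers $h'$. Then, for $i\in U_s$,
$$p_i\ge M_s[w_i-h]_+,\qquad\text{and}\qquad p_i=0\ \text{ if }\ w_i\le h. \tag{3.5}$$
The terms (P1), (P2) and (P3), together with (3.2), give respectively
$$h\le D_s+1,\qquad h\le\theta w_j+1+\tau D_s\ \ (j\in I_m),\qquad h\le\theta w_j\ \ (j\in X_s). \tag{3.6}$$

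We claim that $h\le\theta a$. Under the first alternative of (a), this follows from (3.6), since $w_j=F_j(p_j)\le F_j(0)=a$. Under the second, (P4) gives $p_j\ge M_s(w_j+3)$. If $w_j>-2$, then $p_j\ge M_s$ and $w_j\le F_j(M_s)\le-2$, a contradiction. So $w_j\le-2$, and (3.6) gives $h\le-1+\tau(D_s+2)\le0$. This proves the claim.

By the claim, (b) and (3.5), every $j\in U_s$ satisfies
$$w_j>h\qquad\text{or}\qquad\theta w_j=\theta F_j(0)\ge h. \tag{3.7}$$
We distinguish two cases.

- Let $h\le0$. Then $\theta h\ge h$, so (3.7) gives $\theta w_j\ge h$ on $U_s$. Both numbers in (3.4) are therefore at most $M_l(w_i-h)\le M_s[w_i-h]_+\le p_i$.

- Let $h>0$. Then $a>0$, and (3.7) gives $w_j>0$ on $U_s$. It suffices to show that $p_i\ge M_{s+1}w_i$. Suppose instead that $t:=p_i/M_s<\tau^2w_i$. By (3.5), $w_i\le h+t$. Since $h\le3T+1$, we obtain
$$0\le t<\frac h{K^2-1}<1 .$$
The concavity of $F_i$, together with (b), (c) and the claim, gives
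$$h+t\ge w_i=F_i(tM_s)\ge(1-t)F_i(0)+tF_i(M_s)\ge(1-t)\frac h\theta-2t .$$
Multiplying by $\theta$ and rearranging yields
$$\tau h\le t(h+3)<h\,\frac{3T+4}{K^2-1}\le\frac h{K+1}.$$
This contradicts $\tau=1/K$. □

The second lemma shows that the later blocks reveal nothing in the meantime.

**Lemma 3.3.** *Suppose that some $z\in Z_s$ satisfies $v_z\le v_i$ for all $i\in U_s$. Then $H_i(y)=H_i^{m,s}(y)$ for all $i\in I_n$ with $n>m$, however the later layers and the variant are chosen.*

*Proof.* We first show that, for every $n>m$,
$$\sigma_n-\psi_n\ge2K,\qquad\text{and truncation does not change the value of }\psi_n. \tag{3.8}$$

The layers $Z_l$ of $I_m$ with $l>s$ lie in $U_s$. Their terms in $\psi_{m+1}$ are therefore no smaller than the term of $z$. Also $j_m\in U_s$, so
$$\sigma_{m+1}-\psi_{m+1}\ge4K\big(v_{j_m}-v_z+\tfrac12\big)\ge2K .$$
This proves (3.8) for $n=m+1$. If (3.8) holds for $n$, then $v_j+\sigma_n-\frac12\ge v_j+\psi_n$, so the second inner minimum in $\psi_{n+1}$ is redundant. Together with (3.2), this gives (3.8) for $n+1$.

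Now consider a row of $I_n$. Since $\sigma_n-\psi_n\ge K+D_0$, the bracket in (P3) is at most the bracket in (P2) with the same $j$. Likewise, the bracket in (P4) is at most the bracket in (P1). All weights lie in $(0,M_1]$, so no deleted term exceeds the maximum of $0$, (P1) and (P2). □

### 3.3 Lower bounds

We now combine the two lemmas. The randomized part uses Yao's averaging argument [12] and random layers of geometrically decreasing size, as in Balkanski and Singer [2].

**Theorem 3.4.** *Let $T,B\ge1$ be integers, and suppose that*
$$\kappa\ge(9T^2)^{2T+1},\qquad\varepsilon\le\tfrac14(72T^2)^{1-B}.$$

*(i) If $N\ge B(3T+1)$, then $\mathcal C(N,\kappa,\varepsilon)>BT$.*

*(ii) If $N\ge B(12BT)^{3T}$, then every randomized method that makes at most $BT$ solves has error greater than $\varepsilon$ with probability at least $3/8$ on some problem in $\mathcal P(N,\kappa)$.*

*Proof.* Take $K=9T^2$. Surplus indices receive the rows $H_i(x)=x_i$ with $g_i=0$. We may assume that the method makes exactly $BT$ queries, and we label them by the rounds.

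(i) Take blocks of size $3T+1$. In round $(m,s)$, call the indices of $I_m$ not yet assigned to a layer the *pool*. On receiving the query, remove three indices from the pool in turn.

1. Let $X_s$ consist of an index of the pool that minimizes $f_i(0)$.
2. Let $Y_s$ consist of an index of the remaining pool that minimizes $f_i(M_s)$.
3. Let $Z_s$ consist of an index of the remaining pool that minimizes $v_i$.

The third choice is well defined. Indeed, the equations (2.1) for $H^{m,s}$ on $I_1\cup\dots\cup I_m$ form a closed, uniquely solvable system. It involves $Z_s$ only through $Z_s\cup U_s$, which is the pool after the second choice. We then give the method the answer for $H^{m,s}$.

Write $X_s=\{j\}$ and $Y_s=\{j'\}$. If $F_{j'}(M_s)\le-2$, Lemma 3.2 applies with $a=\min\{0,F_j(0)\}$. Otherwise it applies with $a=F_j(0)$. Lemma 3.3 applies by the third choice.

By (R), all $BT$ answers are correct for both variants of the completed problem. The method therefore has the same output on both. By Lemma 3.1, their solutions are more than $\delta_B/2\ge2\varepsilon$ apart, so the error exceeds $\varepsilon$ on one of them.

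(ii) Let $\Gamma=12BT$, and take blocks of size $\Gamma^{3T}$. Draw each layer in turn as a uniformly random subset containing the fraction $1-1/\Gamma$ of the current pool. Exactly one index of each block remains. Choose the variant by an independent fair coin.

Fix the random choices of the method, and run it with the answer for $H^{m,s}$ in round $(m,s)$. Before each layer is drawn, the corresponding rule in (i) designates one index of the pool, with ties broken by the smallest index. The layer misses this index with conditional probability $1/\Gamma$.

Hence, with probability at least $1-3BT/\Gamma=3/4$, no layer misses. In that event Lemmas 3.2 and 3.3 apply as in (i), and the run is the true run on both variants. The method fails on at least one variant, so its failure probability is at least $3/8$. Averaging over its random choices gives a fixed problem on which it fails with at least this probability. □

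**Theorem 3.5.** *There is an absolute constant $c_0>0$ such that, for $N\ge1$, $\kappa\ge729$ and $0<\varepsilon\le1/4$,*
$$\mathcal C(N,\kappa,\varepsilon)\ge c_0\min\{N,\Lambda(\kappa,\varepsilon)\}.$$
*If $N$ is sufficiently large in terms of $\kappa$ and $\varepsilon$, then a randomized method that reaches error $\varepsilon$ with probability at least $2/3$ on every problem also needs at least $c_0\Lambda(\kappa,\varepsilon)$ solves in the worst case. Both bounds remain true on the subclass with $\|H(x^*)\|\le\kappa$.*

*Proof.* Let $T\ge1$ be the largest integer with $(9T^2)^{2T+1}\le\kappa$. Then
$$T\asymp\frac{\log\kappa}{\log\log\kappa},\qquad\log(72T^2)\asymp\log\log\kappa .$$
Put
$$B_0=1+\left\lfloor\frac{\log(1/(4\varepsilon))}{\log(72T^2)}\right\rfloor\ge\frac13\left(1+\frac{\log(1/\varepsilon)}{\log(72T^2)}\right).$$
Then $B_0T$ is at least a constant multiple of $\Lambda(\kappa,\varepsilon)$. Theorem 3.4(ii) with $B=B_0$ gives the randomized bound. For the deterministic bound there are three cases.

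- If $N\ge3T+1$, use Theorem 3.4(i) with $B=\min\{B_0,\lfloor N/(3T+1)\rfloor\}$. This gives $\mathcal C\ge\min\{B_0T,N/8\}$.
- If $4\le N<3T+1$, use it with $B=1$ and with $\lfloor(N-1)/3\rfloor$ in place of $T$. This gives $\mathcal C\ge N/3$.
- If $N\le3$, it is enough that $\mathcal C\ge1$. This holds because, for $g=0$, the operators $H(x)=x$ and $H(x)=x+e$ give the solutions $0$ and $-e$.

The last assertion follows from Lemma 3.1, since $H(x^*)=0$ in the third case. □

For large $\kappa$, the construction determines the complexity exactly.

**Theorem 3.6.** *If $0\le\varepsilon<1/2$ and $\kappa\ge\big(9N^2/(1-2\varepsilon)\big)^{2N-1}$, then $\mathcal C(N,\kappa,\varepsilon)=N$.*

*Proof.* By Proposition 2.3, it suffices to show that $N-1$ solves are too few. For $N=1$, use the two operators at the end of the previous proof.

For $N\ge2$, take $B=1$, $T=N-1$ and $K=9N^2/(1-2\varepsilon)$. Here $\sigma_1=0$, so the query determines the functions $F_i$. In round $s$ we remove only one index from the pool and leave the other two layers empty.

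- Suppose that $F_i(0)\ge0$ throughout the pool and that $F_j(M_s)\le-2$ for some $j$ in the pool. Take $Y_s=\{j\}$ and $a=0$.
- Otherwise, let $j$ minimize $F_j(0)$ over the pool. Take $X_s=\{j\}$ and $a=F_j(0)$.

In both cases (a)–(c) of Lemma 3.2 hold. As before, the method cannot distinguish the two variants. Their solutions differ by at least $\gamma\ge1-3N^2/K>2\varepsilon$. □

**Remark 3.7.** The deterministic bounds need at most $N+1$ controls per row. In each completed problem, keep in row $i$ only the function $x_i+\delta_m$, the at most $N-1$ controls that were returned, and one control that is optimal at $x^*$. The answers, the solution and Assumptions (A)–(C) are unchanged.

## 4 Solution by a Penalty Iteration of Optimal Order

We now show that $\Lambda(\kappa,\varepsilon)$ is attained, including its $\log\log\kappa$ factors. Each step is a proximal step [9] whose weight at a node is proportional to the residual at that node. Weights tied to the size of the residual are familiar from pseudo-transient continuation [6].

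**Algorithm 4.1.**

**Step 1.** Let $r$ be the least integer $r\ge2$ with $r^{r^2}\ge\kappa r+1$. Set $x=g-e$ and $\eta=1$, and evaluate $H(x)$.

**Step 2.** If $\eta\le\varepsilon$, output $x$ and stop. Otherwise replace $\eta$ by $\eta/r$.

**Step 3.** Repeat the following $r^2$ times. Put $\lambda_i=-H_i(x)/\eta$, solve
$$\begin{cases}y_i=x_i,&\text{if } g_i-x_i\le\eta,\\ H_i(y)+\lambda_i(y_i-x_i)=0,&\text{if } g_i-x_i>\eta,\end{cases} \tag{4.1}$$
and replace $x$ by $y$.

**Step 4.** Go to Step 2.

**Theorem 4.2.** *Let $0<\varepsilon<1$. On every problem in $\mathcal P(N,\kappa)$, Algorithm 4.1 outputs a feasible $x$ with $\|x-x^*\|\le\varepsilon$ after*
$$1+r^2\left\lceil\frac{\log(1/\varepsilon)}{\log r}\right\rceil$$
*HJB solves. Consequently, (1.4) holds for $\kappa\ge729$ and $0<\varepsilon\le1/4$.*

*Proof.* Suppose that $x$ is feasible. Then $\lambda_i\ge0$, so (4.1) is an HJB solve once its penalized rows are divided by $1+\lambda_i$. Its residual is nonpositive at $x$. By Lemma 2.2(iv), it is nonnegative at $x+\eta e$. Hence
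$$x\le y\le x+\eta e,$$
and so $y\le g$.

In a penalized row we have
$$H_i(y)=H_i(x)\,\frac{y_i-x_i}{\eta}\le0. \tag{4.2}$$
In the other rows, Lemma 2.2(iii) gives $H_i(y)\le H_i(x)\le0$. Thus all iterates are feasible, and they are nondecreasing.

Suppose that Step 3 starts at $x'$ with $\rho(x')\le r\eta$, as is true the first time, and ends at $x''$. We show that $\rho(x'')\le\eta$. Only indices with $g_i-x_i''>\eta$ need attention, and such an index was penalized in all $r^2$ repetitions.

By (2.2), the $r^2$ increments of $x_i$ have sum $x_i''-x_i'\le r\eta$. So (4.2) and the arithmetic-geometric mean inequality give
$$|H_i(x'')|\le r^{-r^2}|H_i(x')| .$$
On the other hand, Lemma 2.2(iii) gives $|H_i(x')|\le|H_i(x'')|+\kappa r\eta$. Therefore
$$(r^{r^2}-1)\,|H_i(x'')|\le\kappa r\eta ,$$
and $|H_i(x'')|\le\eta$ by the choice of $r$.

By induction, $\rho(x)\le\eta$ whenever Step 2 is entered. The error bound follows from (2.2), and the count of solves is immediate.

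For $\kappa\ge729$ we have $r^2\asymp\log\kappa/\log\log\kappa$ and $\log r\asymp\log\log\kappa$, so the count is $O(\Lambda(\kappa,\varepsilon))$. Together with Proposition 2.3 and Theorem 3.5, this proves (1.4). □

## 5 Application to the Power Penalty Method

Equation (1.3) has a unique solution $x_\lambda$ for $\lambda>1$ and $k>0$ [13, Proposition 2.3]. Because $x_\lambda$ is close to $x^*$, it inherits the lower bound.

**Corollary 5.1.** *Let $\kappa\ge729$, $\lambda\ge\kappa^2$ and $k\ge1$. A deterministic method that computes $x_\lambda$ to within $\lambda^{-k/2}$ on every problem in $\mathcal P(N,\kappa)$ needs, in the worst case, at least*
$$c_1\min\left\{N,\ k\log\lambda\cdot\frac{\log\kappa}{(\log\log\kappa)^2}\right\}$$
*HJB solves, where $c_1>0$ is an absolute constant.*

*Proof.* Put $G(x)=H(x)+\lambda[x-g]_+^{1/k}$. By Lemma 2.2,
$$G(x)-G(y)=(\tilde A+D)(x-y)$$
with $\tilde A\in\mathcal M_\kappa$ and $D$ a nonnegative diagonal matrix. Hence $G(x)\le G(y)$ implies $x\le y$.

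Let $d=(\|H(x^*)\|/\lambda)^k$. Since $H_i(x^*)<0$ only where $x_i^*=g_i$, Lemma 2.2(iv) gives $G(x^*)\le0\le G(x^*+de)$. Thus
$$x^*\le x_\lambda\le x^*+de .$$

If $\|H(x^*)\|\le\kappa$, then $d\le\lambda^{-k/2}$. On this subclass the method therefore finds $x^*$ to within $\varepsilon=2\lambda^{-k/2}\le1/4$. Since $\log(1/\varepsilon)\ge\frac k4\log\lambda$, the result follows from Theorem 3.5. □

The corollary applies to [13, Algorithm 4.1] with any smoothing and any deterministic line search, provided that trial evaluations are counted. Raising $k$ improves the estimate $O(\lambda^{-k})$. However, the worst-case number of solves grows at least in proportion to $k\log\lambda$ until it reaches order $N$. Theorem 4.2 shows that linear penalty terms already reach error $\lambda^{-k}$ within $O\big(k\log\lambda\cdot\log\kappa/(\log\log\kappa)^2\big)$ solves.

## 6 Conclusions

For $\kappa\ge729$ and $0<\varepsilon\le1/4$, we have determined, up to absolute constants, how many HJB solves a deterministic method needs for the discrete HJB complementarity problem under Assumptions (A)–(C). The cost comes from the combination of the control and the opposing obstacle. With a single control, or with the obstacle on the other side, one solve is enough in this model.

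The bounds count solver calls in the worst case. They do not restrict methods that read the data of all controls directly, and our hard problems are not derived from a fixed differential operator. For randomized methods the bound is sharp when $N$ is sufficiently large, and we have not determined their complexity for smaller $N$.
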